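# Identifiability Conditions for Bilinear-Linear Quantum Cascades from the Steady State of One Cavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bilinear-linear quantum cascade, a finite-level source drives a harmonic oscillator and receives nothing back. This paper asks whether the steady state of the oscillator alone determines the source. Three answers are given for ergodic sources driving one known passive cavity mode. First, for every damping rate and detuning, two lossless two-level sources give the same cavity state only if they are unitarily equivalent. Second, two finite-level sources with diagonalizable coupling operators, possibly with losses, give the same cavity state only if their entire stationary outputs coincide, provided the damping rate exceeds an explicit threshold. The threshold can be improved by at most a constant factor, and diagonalizability cannot be dropped. Third, for any fixed cavity, almost every lossless $d$-level source is determined among lossless sources with at most $d$ levels.

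## I. Introduction

A quantum emitter is often accessible only through a resonator placed downstream from it. Duffaut Espinosa, Miao, Petersen, Ugrinovskii and James [1] gave physical realizability conditions for this arrangement, in which a bilinear quantum stochastic differential equation (QSDE) for a two-level system drives a linear QSDE. Their motivation was to use the oscillator as an observer. This raises the question of how much the oscillator records about its source. It stores one exponentially weighted average of the incoming field, and its state eventually stops changing. Can the dynamics of the source be recovered from that one state?

The closest identifiability results use time-resolved data. Guţă and Kiukas [2] proved that the stationary state of the whole output field determines an ergodic finite-level system up to unitary equivalence. A recent discrete-time treatment is [3]. For generic matrix product states, low-order correlation functions suffice when they are known as functions of their arguments [4], [5]. Globally minimal linear quantum systems are identified by their power spectrum [6]. For generic classical bilinear systems, the responses to pulses of all widths suffice, whereas step responses do not [7].

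In the forward direction, the states that a two-level emitter prepares in an oscillator or a temporal mode were studied in [8], [9]. Moment recursions for frequency filters appear in [10], and stationary laws of classical filters driven by Markov chains are computed in [11]. The inverse problem for the cavity state does not appear to have been treated.

The purpose here is to show that, for large classes of sources, the whole output field in [2] can be replaced by one mode at one time. For the two-level sources of [1], ergodicity is the only assumption needed, and every passive cavity works. For more levels, or with losses, the output process is determined when the coupling operators are diagonalizable and the cavity is damped fast enough. Neither result needs a genericity assumption. A third result covers every cavity and almost every lossless $d$-level source.

Section II describes the cascade and its steady state, and Section III collects the algebraic tools. Section IV treats two-level sources. Section V treats finite-level sources and gives examples showing the role of the hypotheses. Section VI concludes, and the proofs are in the appendix.

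## II. Open Quantum Systems and the Steady State of Their Cascade

### A. Notation

The space of complex $d\times d$ matrices is $M_d$, and $\mathbb K=\mathbb C(u,v)$ is the field of rational functions of two variables. A bar denotes complex conjugation and $\dagger$ the adjoint. When two sources are compared, the objects belonging to the second carry a tilde.

### B. Finite-level sources

A *source* $\mathbf G$ with $d$ levels has a Hamiltonian $\mathcal H\in M_d$ and a coupling operator $L\in M_d$ for the field that reaches the cavity. It may also have coupling operators $Z_1,\dots,Z_s$ for fields that are lost. It is *lossless* if $s=0$. All inputs are in the vacuum state. The generator in the Schrödinger picture is
$$
\begin{aligned}
\mathcal L(X)&=KX+XK^\dagger+LXL^\dagger+\textstyle\sum_kZ_kXZ_k^\dagger,\\
K&=-\mathrm i\mathcal H-\tfrac12L^\dagger L-\tfrac12\textstyle\sum_kZ_k^\dagger Z_k .
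\end{aligned}\tag{1}
$$

Sources are assumed to be *ergodic*: there is a unique stationary state $\rho$, and $\rho$ is positive definite. Then $e^{t\mathcal L}(X)\to\operatorname{Tr}(X)\rho$, and the dual generator annihilates only multiples of $I$ [2, Sec. 3.2]. If the source is lossless and $d\ge2$, then $K$ and $L$ have no common eigenvector, since one would give a pure stationary state. In particular $L$ is not scalar.

The output field satisfies $dY=L\,dt+dW$. The quantum Itô formula gives its standard characteristic functional (cf. [12]),
$$
\mathbf E\exp\int_0^t\big(h\,dY-\bar h\,dY^\dagger\big)=e^{-\frac12\int_0^t|h|^2}\operatorname{Tr}\sigma(t),\tag{2}
$$
where $\sigma(0)$ is the initial state of the source and
$$
\dot\sigma=\mathcal L(\sigma)+hL\sigma-\bar h\sigma L^\dagger .\tag{3}
$$

**Definition 1.** Two sources are *output equivalent* if, started in their stationary states, they have the same functional (2). Two lossless sources are *unitarily equivalent* if $\tilde L=ULU^\dagger$ and $\tilde{\mathcal H}=U\mathcal HU^\dagger+cI$ for a unitary $U$ and a real $c$.

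For ergodic lossless sources with the same number of levels, the two notions coincide [2, Theorem 1].

### C. The cascade and its steady state

The linear system is a cavity with Hamiltonian $\omega a^\dagger a$ and coupling operator $\sqrt\kappa\,a$, where $\kappa>0$ and $\omega\in\mathbb R$ are known. In the cascade it obeys
$$
da=-\lambda a\,dt-\sqrt\kappa\,dY,\qquad \lambda=\kappa/2+\mathrm i\omega .\tag{4}
$$

Set $F_{00}=\rho$. Taking terms with a negative index to be zero, define for $m+n\ge1$
$$
(m\lambda+n\bar\lambda-\mathcal L)F_{mn}=LF_{m-1,n}+F_{m,n-1}L^\dagger .\tag{5}
$$
Write $\mathcal C_1X=LX$, $\mathcal C_2X=XL^\dagger$, $\mathcal C=u\mathcal C_1+v\mathcal C_2$ and $D=\lambda u\partial_u+\bar\lambda v\partial_v$. Then $F=\sum F_{mn}u^mv^n$ is the unique power series with $F(0)=\rho$ and
$$
\nabla F=0,\qquad \nabla\triangleq D-\mathcal L-\mathcal C .\tag{6}
$$
It is fixed by the involution $X^*(u,v)\triangleq X(\bar v,\bar u)^\dagger$, which commutes with $\nabla$.

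**Lemma 1.** The function $F$ is entire, and the following hold.

i. From any initial state, the cavity converges to the state with
$$
\mathbf E\exp\big((\bar ua^\dagger-ua)/\sqrt\kappa\big)=e^{-|u|^2/2\kappa}\operatorname{Tr}F(u,-\bar u).\tag{7}
$$
Two sources give the same steady state if and only if $\operatorname{Tr}F=\operatorname{Tr}\tilde F$.

ii. The matrix $F(u,\bar u)$ is positive definite. There are $c,C>0$ such that, for large $|u|$,
$$
\det F(u,\bar u)\ge c|u|^{-C}\exp\big(2\operatorname{Re}(u\operatorname{Tr}L/\lambda)\big).\tag{8}
$$

*Remark:* Every stable passive linear system driven by $Y$ contains a mode of the form (4). Indeed, let $d\mathbf a=A\mathbf a\,dt+B\,dY$ with $A+A^\dagger+BB^\dagger=0$. A unit vector with $\xi^\dagger A=-\lambda\xi^\dagger$ satisfies $|\xi^\dagger B|^2=2\operatorname{Re}\lambda$, so $\xi^\dagger\mathbf a$ obeys (4) after a choice of phase. The theorems below apply to such systems through this mode.

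## III. Some Algebraic Tools

Equality of steady states is a linear relation between the entries of $F$ and $\tilde F$. The method is to study all such relations with rational coefficients. Lemmas 3 and 4 adapt classical tools for linear differential equations: exterior powers, the Fuchs relation, and formal splitting at an irregular singular point [13].

### A. Invariant subspaces

A subspace $N$ over $\mathbb K$ is *invariant* if $\nabla N\subset N$. It *carries* an entire function if that function satisfies the linear equations defining $N$.

**Lemma 2.** If two sources give the same steady state, there is a nonzero subspace $N\subset\mathbb K\otimes(M_d\oplus M_{\tilde d})$ such that

i. $N$ is invariant under $\nabla\oplus\tilde\nabla$, and $N^*=N$;

ii. $N$ carries $(F,\tilde F)$;

iii. $\operatorname{Tr}X=\operatorname{Tr}\tilde X$ for all $(X,\tilde X)\in N$.

The *Plücker vector* of a nonzero subspace is the exterior product of a basis, scaled to have coprime polynomial entries. Matrices and $\nabla$ act on exterior powers by the Leibniz rule. The next lemma holds over $\mathbb K$, and also over $\mathbb C(u)$, where $D=\lambda u\partial_u$.

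**Lemma 3.** Let $\nabla=D-A-\mathcal C$, where $A$ is a constant matrix and the entries of $\mathcal C$ are linear forms. Let $w=w_n+\dots+w_m$ be the Plücker vector of an invariant subspace, split into homogeneous parts with $w_n,w_m\neq0$. Then $\nabla w=-(\alpha+\beta)w$ for a constant $\alpha$ and a linear form $\beta$, and
$$
(D+\alpha)w_n=Aw_n,\qquad \mathcal Cw_m=\beta w_m,\qquad (D+\alpha-A)w_m=(\mathcal C-\beta)w_{m-1}.\tag{9}
$$
If $\mathcal C$ is diagonal in a constant basis, with spectral projections $\Pi_q$, then also
$$
(D+\alpha)w_m=A^\circ w_m,\qquad A^\circ\triangleq\textstyle\sum_q\Pi_qA\Pi_q .\tag{10}
$$

Two notions of degree will be used, and $D$ raises neither:

- (a) the weighted degree on $\mathbb K$ with $\deg u=\tau>0$ and $\deg v=1$;
- (b) the degree in $\zeta$ on the extension $\mathbb C(u,\zeta)$ of $\mathbb K$, where $\zeta^2=v$.

In case (b), scalars are extended to $\mathbb C(u,\zeta)$. Then $N_\infty$ denotes the space, over $\mathbb C(u)$, of values at $\zeta=\infty$ of the vectors in $N$ of degree at most zero.

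**Lemma 4.** Let $N\ne0$ be invariant under $D-\operatorname{diag}(q_1,q_2,\dots)-B$. Suppose that the entries of $B$ have degree at most zero, and that each nonzero difference of two *labels* $q_i$ has positive degree.

i. If the labels are distinct, one Plücker coordinate $w_S$ has larger degree than all the others. On $N$, the coordinates outside $S$ are combinations of those in $S$, with coefficients of negative degree.

ii. In case (b), $\dim N_\infty=\dim N$ and $N_\infty=\bigoplus_qN_q$. Here $N_q$ is supported on the coordinates with label $q$, and it is invariant under the corresponding diagonal block of $D-B|_{\zeta=\infty}$.

### B. Reduced systems of a lossless source

For a lossless source, let $Lr_j=l_jr_j$ with $r_j$ a unit vector, and put $K_j=K+\bar l_jL$. A *reduced system* is an operator
$$
\nabla_j=\lambda u\partial_u-K_j-z_j-uL\quad\text{on }\mathbb C(u)^d,\tag{11}
$$
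where $z_j$ is a scalar constant. Its output map is $r_j^\dagger$.

When $d=2$, let $e$ be a unit vector orthogonal to $r_j$, and set $\epsilon=e^\dagger Kr_j$ and $b=r_j^\dagger Le$. Ergodicity gives $\epsilon\ne0$. The identity $K+K^\dagger+L^\dagger L=0$ gives $r_j^\dagger K_j=-(Kr_j)^\dagger$, so
$$
e^\dagger K_jr_j=\epsilon\neq0,\qquad r_j^\dagger K_je=-\bar\epsilon\neq0 .\tag{12}
$$

**Lemma 5.** Consider a lossless source such that $L$ has $d$ distinct eigenvalues, or $d=2$. There are coordinates $X\leftrightarrow(\psi_1,\dots,\psi_d)$, with $\psi_j\in\mathbb C(u,\zeta)^d$, in which Lemma 4.ii applies to $\nabla$. The diagonal blocks are reduced systems (11). The trace has coefficients of degree at most zero, and it equals $\sum_jr_j^\dagger\psi_j$ at $\zeta=\infty$.

If the eigenvalues are distinct, $\psi_j$ has label $\bar l_jv$. Otherwise $l_1=l_2=l$, $r_1=r_2$, and the two labels are $\bar lv\pm c\zeta$ with $c\neq0$.

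When the eigenvalues are distinct, write $N_j$ for the summand of $N_\infty$ with label $\bar l_jv$. Lemma 4.i then also applies in case (a), with the basis $r_ir_j^\dagger$ and the labels $l_iu+\bar l_jv$. It yields a set $S(N)$ of pairs $(i,j)$.

**Lemma 6.** Consider a lossless source whose $L$ has $d$ distinct eigenvalues, and a nonzero invariant subspace $N\subset\mathbb K\otimes M_d$.

i. $S(N)$ is independent of $\tau$, and $S(N^*)$ is its transpose.

ii. $S(N)$ has $\dim N_j$ pairs with second index $j$. If $N_j$ is spanned by one polynomial vector with leading coefficient $r_i$, that pair is $(i,j)$.

iii. If $d=2$ and $N$ carries $F$, then $S(N)$ contains a pair $(j,j)$ and has at least two elements.

## IV. Identifiability of Two-Level Sources

The first main result concerns the sources of [1]. It has no exceptional values of the cavity parameters, and it includes non-diagonalizable couplings such as that of resonance fluorescence.

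**Theorem 1.** Fix any $\kappa>0$ and $\omega\in\mathbb R$. Two ergodic lossless two-level sources give the same steady state of the cavity (4) if and only if they are unitarily equivalent.

*Remark:* In the notation of [1], $\mathcal H=\alpha_2x_2$ and $L=\Gamma_2x_2$, where $x_2$ is the vector of Pauli operators. The cavity state therefore fixes $(\alpha_2,\Gamma_2)$, and with them every matrix of the cascade QSDE, up to a rotation of $x_2$.

*Remark:* Ergodicity is needed. If it fails for a lossless two-level source, then $K$ and $L$ have a common unit eigenvector $r$. The stationary state $rr^\dagger$ drives the cavity to a coherent state, which records only the corresponding eigenvalue of $L$.

## V. Identifiability of Finite-Level Sources

### A. Cavities with fast damping

Losses are now allowed. Suppose that $L$ is diagonalizable, possibly with repeated eigenvalues, and let $P_i$ be its spectral projections. Put $\Pi_{ij}X=P_iXP_j^\dagger$ and $\mathcal L^\circ=\sum_{i,j}\Pi_{ij}\mathcal L\Pi_{ij}$. Define the rate
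$$
\gamma(\mathbf G)=\sum_{\mu}\max(0,-\operatorname{Re}\mu),\tag{13}
$$
where $\mu$ runs over the eigenvalues of $\mathcal L^\circ$ with multiplicity.

**Theorem 2.** Let $\mathbf G$ and $\tilde{\mathbf G}$ be ergodic sources with any finite numbers of levels and loss channels. Suppose that $L$ and $\tilde L$ are diagonalizable and that
$$
\kappa>2\big(\gamma(\mathbf G)+\gamma(\tilde{\mathbf G})\big).\tag{14}
$$
Then, for any $\omega$, the sources give the same steady state of the cavity if and only if they are output equivalent.

If $L$ is normal, the rate is independent of the Hamiltonian:
$$
\gamma(\mathbf G)=\sum_{Z\in\{L,Z_1,\dots,Z_s\}}\big(d\operatorname{Tr}Z^\dagger Z-|\operatorname{Tr}Z|^2\big).\tag{15}
$$

**Corollary 1.** Suppose that two ergodic sources with diagonalizable coupling operators are not output equivalent. For each $\omega$, their cavity steady states differ for all but finitely many $\kappa$.

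### B. Arbitrary cavities

For lossless sources, the damping condition can be exchanged for explicit conditions on only one of the two sources.

**Theorem 3.** Fix $\kappa>0$ and $\omega\in\mathbb R$. Let $\mathbf G$ be an ergodic lossless $d$-level source satisfying the following conditions.

i. $L$ has $d$ distinct eigenvalues.

ii. For some $j$, the pairs $(r_j^\dagger,K_j)$ and $(r_j^\dagger,L)$ are observable.

iii. For every $j$ and $0<k<d$, no sum of $k$ eigenvalues of $K_j$ is congruent modulo $\lambda\mathbb Z$ to a sum of $k$ diagonal entries of $K_j$ in the basis $r_1,\dots,r_d$.

Then every ergodic lossless source with at most $d$ levels that gives the same cavity steady state is unitarily equivalent to $\mathbf G$. Ergodicity and conditions i–iii hold for Lebesgue almost every $(\mathcal H,L)$.

### C. The role of the hypotheses

**Example 1.** Let $e_1,e_2$ be the standard basis. Take $L=e_1e_2^\dagger$, $Z_1=e_2e_1^\dagger$ and $\mathcal H=(\omega+\Delta)e_2e_2^\dagger$. By induction in (5), $F_{nn}$ is diagonal and $F_{mn}=0$ for $|m-n|>1$. With $p_n=e_2^\dagger F_{nn}e_2$ and $c_n=1+(n+\frac12)\kappa-\mathrm i\Delta$,
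$$
F_{n+1,n}=\frac{p_n}{c_n}e_1e_2^\dagger,\qquad \big((n+1)\kappa-\mathcal L\big)F_{n+1,n+1}=2p_n\operatorname{Re}(c_n^{-1})\,e_1e_1^\dagger .
$$
Hence $\Delta$ and $-\Delta$ give the same cavity state for every $\kappa$. For $\Delta\ne0$ their output correlation functions $\operatorname{Tr}(L^\dagger e^{t\mathcal L}(L\rho))=\frac12e^{(-1+\mathrm i(\omega\pm\Delta))t}$ differ. Thus Theorem 1 fails with losses, and Theorem 2 fails without diagonalizability.

**Example 2.** Let $\omega=0$, $n\ge1$ and $\eta>0$. On the levels $0,\dots,n$ take $\mathcal H=0$, $L=\eta\operatorname{diag}(k/n)$ and
$$
Z_1=Z_2^\dagger=\sum_{k=0}^{n-1}\sqrt{\lambda(k+1)(n-k)/n}\;e_{k+1}e_k^\dagger .
$$
This source is ergodic, with $\rho=I/(n+1)$. The matrix $P(x)=\operatorname{diag}\big(\binom nkx^k(1-x)^{n-k}\big)$ satisfies
$$
(L-\eta x)P=\frac\eta n\,x(1-x)P',\qquad \mathcal L(P)=\frac\lambda n\big(x(1-x)P'\big)' .
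$$
Integration by parts shows that $F=\int_0^1e^{\eta(u+v)x/\lambda}P(x)\,dx$ solves (6). Since $\operatorname{Tr}P=1$, the cavity state does not depend on $n$. The output flux $\operatorname{Tr}(L^\dagger L\rho)=\eta^2(2n+1)/(6n)$ does.

For $n=1$ and $n=2$, the rates (15) add up to $8\kappa+O(\eta^2)$. So the factor $2$ in (14) cannot be replaced by any number below $1/8$.

## VI. Conclusions and Future Research

The steady state of one passive cavity determines an ergodic lossless two-level source within that class. Above an explicit damping threshold, it also separates the output processes of ergodic finite-level sources with diagonalizable couplings. For any damping rate, it determines almost every lossless $d$-level source among ergodic lossless sources with at most $d$ levels.

These are uniqueness statements, and they give no error bounds for reconstruction from measured data. It remains open whether Theorem 1 extends to every ergodic lossless source with $d\ge3$, since both examples use losses. Oscillators with squeezing, which [1] also allows, are not treated here.

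## Appendix: Proofs of Results

*Proof of Lemma 1:* The semigroup $e^{t\mathcal L}$ contracts the trace norm, so the resolvent in (5) has norm at most $2/((m+n)\kappa)$. Hence $\sum_{m+n=k}\|F_{mn}\|_1\le(4\|L\|/\kappa)^k/k!$, and $F$ is entire.

i. By (4), the Weyl operator in (7) at time $t$ is a product of two factors. One is a Weyl operator of $a(0)$ that tends strongly to the identity. The other is the operator in (2), with $h(s)=ue^{-\lambda(t-s)}$.

By (6), $F(h(s),-\bar h(s))$ solves (3). At $s=0$, its difference from $\sigma$ tends to the traceless matrix $\rho-\sigma(0)$ as $t\to\infty$. The propagator of (3) over $[0,t/2]$ is $e^{t\mathcal L/2}+o(1)$, and all forward propagators have norm at most $\exp(4\|L\||u|/\kappa)$. Ergodicity therefore gives $\sigma(t)\to F(u,-\bar u)$.

A pointwise limit of quantum characteristic functions that is continuous at zero is the characteristic function of a limit state [14]. This proves (7). The last assertion holds because an entire function is determined by its values on $v=-\bar u$.

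ii. Choose $\delta>0$ such that $F(u,\bar u)>0$ for $|u|\le\delta$. Along $u(s)=u_0e^{\lambda s}$ with $|u_0|=\delta$, the Hermitian matrix $X(s)=F(u(s),\bar u(s))$ satisfies
$$
\dot X=(K+uL)X+X(K+uL)^\dagger+LXL^\dagger+\textstyle\sum_kZ_kXZ_k^\dagger .
$$
While $X>0$, this gives $\frac d{ds}\log\det X\ge2\operatorname{Re}\operatorname{Tr}(K+uL)$. So the determinant never reaches zero. Integrating, with $\int_0^su=(u(s)-u_0)/\lambda$ and $s=(2/\kappa)\log(|u|/\delta)$, gives (8). ∎

*Proof of Lemma 2:* Let $\mathcal R$ be the space of rational row vectors $c$ with $c\cdot(F,\tilde F)=0$, and let $N$ be its annihilator. Then $N$ carries $(F,\tilde F)$, so $N\ne0$. Property iii holds because $(\operatorname{Tr},-\operatorname{Tr})\in\mathcal R$. Also $N^*=N$, because $F^*=F$ and $\tilde F^*=\tilde F$.

Write $\nabla\oplus\tilde\nabla=D-M$. Differentiating a relation shows that $Dc+cM\in\mathcal R$ for $c\in\mathcal R$. For $x\in N$,
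$$
c(D-M)x=D(cx)-(Dc+cM)x=0 .
$$
So $N$ is invariant. ∎

*Proof of Lemma 3:* Invariance gives $\nabla w=-\theta w$ with $\theta$ rational. Since the entries of $w$ are coprime, $\theta$ is a polynomial. Its degree is at most one, so $\theta=\alpha+\beta$. The terms of degrees $n$, $m+1$ and $m$ give (9).

For (10), apply to the last equation in (9) the spectral projection $\Pi$ of $\mathcal C$, on the exterior power, for the eigenvalue $\beta$. It is constant, so $(D+\alpha)w_m=\Pi Aw_m$. The term $\Pi_qA\Pi_{q'}$ shifts eigenvalues of $\mathcal C$ by $q-q'$. Hence $\Pi Aw_m=A^\circ w_m$. ∎

*Proof of Lemma 4:* Choose a Plücker coordinate $w_S$ of maximal degree. By Cramer's rule, $N$ is the graph $x_{S^c}=Rx_S$ of a matrix whose entries have degree at most zero. Partition $B$ according to $S$ and $S^c$. Invariance of the graph means
$$
DR_{ik}=(q_i-q_k)R_{ik}+(B_{21}+B_{22}R-RB_{11}-RB_{12}R)_{ik}.\tag{16}
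$$
Thus $\deg R_{ik}<0$ whenever $q_i\ne q_k$. The other Plücker coordinates are $\pm w_S$ times minors of $R$, which proves i.

In case (b), $N_\infty$ is the graph of $R|_{\zeta=\infty}$, and this matrix connects only equal labels. This gives the dimension and the direct sum. Evaluating (16) at $\zeta=\infty$ for $q_i=q_k$ gives the invariance of each summand. ∎

*Proof of Lemma 5:* Suppose first that the eigenvalues are distinct. Write $X=\sum_j\psi_jr_j^\dagger$ and $Kr_j=\sum_iK_{ij}r_i$. Then $\operatorname{Tr}X=\sum_jr_j^\dagger\psi_j$, and the $j$th component of $\nabla X$ is
$$
(D-\bar l_jv-K_j-uL)\psi_j-\textstyle\sum_i\bar K_{ji}\psi_i .
$$
This has the required form, with $z_j=\bar K_{jj}$.

Otherwise $d=2$, $Lr=lr$ and $Le=le+br$ with $b\ne0$. Write $X=\phi r^\dagger+\zeta^{-1}\chi e^\dagger$. For certain constants $k_1,k_2,k_3$, the two components of $\nabla X$ are
$$
\begin{aligned}
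&(D-\bar lv-K_1-uL-k_1)\phi-\bar b\zeta\chi-\zeta^{-1}(k_3+\bar bL)\chi,\\
&(D-\bar lv-K_1-uL-k_2)\chi-\bar\epsilon\zeta\phi .
\end{aligned}
$$
Choose $c$ with $c^2=\bar b\bar\epsilon\ne0$. Set $\phi=\psi_1+\psi_2$ and $\chi=(c/\bar b)(\psi_1-\psi_2)$. The labels become $\bar lv\pm c\zeta$, and both diagonal blocks are (11) with $z_j=(k_1+k_2)/2$. Finally, $\operatorname{Tr}X=r^\dagger(\psi_1+\psi_2)+\zeta^{-1}e^\dagger\chi$. ∎

*Proof of Lemma 6:* i. The degree of each Plücker coordinate is continuous in $\tau$, and the maximizer is unique for every $\tau>0$. So the maximizer is constant. Taking $\tau=1$ proves the assertion about $N^*$.

ii. For small $\tau$, the leading monomial of $w$ is found by maximizing first the power of $v$ and then the power of $u$. Its coefficient is a multiple of $\bigwedge_{(i,j)\in S}r_ir_j^\dagger$. The coefficient of the highest power of $v$ in $w$ represents $N_\infty$. It is therefore proportional to the exterior product of the Plücker vectors of the $N_j$. Taking leading coefficients in $u$ proves the claim.

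iii. The coordinates $\Phi_{ij}$ of $F(u,\bar u)$ in the basis $r_ir_j^\dagger$ form a positive definite matrix. Suppose that $S(N)$ has no diagonal pair. By Lemma 4.i with $\tau=1$, both $\Phi_{11}$ and $\Phi_{22}$ are $o(|\Phi_{12}|)$ as $u\to\infty$ along a generic ray. This contradicts $|\Phi_{12}|^2<\Phi_{11}\Phi_{22}$.

Suppose next that $S(N)=\{(j,j)\}$. Then $F=\varphi w$ for a scalar function $\varphi$, and $\beta=l_ju+\bar l_jv$ in Lemma 3. The entries of $w$ have finitely many common zeros, so $\varphi$ is entire by Hartogs' theorem. It satisfies $D\varphi=(\alpha+\beta)\varphi$ and $\varphi(0)\ne0$. Hence $\alpha=0$ and
$$
\varphi=\varphi(0)\exp(l_ju/\lambda+\bar l_jv/\bar\lambda).
$$
So $\det F(u,\bar u)$ is a polynomial times $\exp(4\operatorname{Re}(l_ju/\lambda))$. Since $2l_j\ne\operatorname{Tr}L$, this contradicts (8) along a suitable ray. ∎

The following lemma is the last step in the proofs of Theorems 1 and 3.

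**Lemma 7.** Consider reduced systems of two lossless $d$-level sources with $l_j=\tilde l_j$. Let $T(u)$ be an invertible rational matrix such that $\tilde\nabla_jT=T\nabla_j$ and $\tilde r_j^\dagger T=r_j^\dagger$. Suppose that $d=2$, or that $(r_j^\dagger,K_j)$ and $(r_j^\dagger,L)$ are observable. Then the sources are unitarily equivalent.

*Proof:* With $M=K_j+z_j+uL$, the intertwining relation reads $\lambda uT'=\tilde MT-TM$. Comparing pole orders shows that $T$ has no pole in $\mathbb C\setminus\{0\}$. The same holds for $T^{-1}$.

Define the rows $c_0=r_j^\dagger$ and $c_{k+1}=\lambda uc_k'+c_kM$, and let $O$ have rows $c_0,\dots,c_{d-1}$. Induction gives $\tilde OT=O$. This will show that $T$ is also bounded at $0$ and at $\infty$.

Suppose $d=2$. By (12), in the basis $r_j,e$,
$$
O=\begin{pmatrix}1&0\\ k+l_ju&bu-\bar\epsilon\end{pmatrix}
$$
for a constant $k$, and likewise for $\tilde O$. The rows of $T$ are therefore $(1,0)$ and
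$$
\frac{(k-\tilde k,\ bu-\bar\epsilon)}{\tilde bu-\bar{\tilde\epsilon}} .
$$
After exchanging the sources if necessary, either $\tilde b\ne0$ or $b=\tilde b=0$. So $T$ is bounded at both points.

In the observable case, $O(0)$ has rows $r_j^\dagger(K_j+z_j)^k$. At infinity, $\operatorname{diag}(u^{-k})O$ tends to the matrix with rows $r_j^\dagger L^k$. Both matrices are invertible. Thus $\det O$ has a nonzero constant term and has degree exactly $d(d-1)/2$.

Now $\det T$ is a Laurent monomial, and $\det\tilde O=\det O/\det T$ is a polynomial of degree at most $d(d-1)/2$. This forces $\det T$ to be constant. The two limiting matrices of $\tilde O$ are then invertible too, so $T=\tilde O^{-1}O$ is bounded at both points.

In either case $T$ is constant. Therefore $\tilde LT=TL$ and $\tilde KT=T(K+c)$ for a scalar $c$. What remains is the usual gauge-fixing argument for matrix product states (cf. [2], [5]). With $P=T^\dagger T$, the identity $\tilde K+\tilde K^\dagger+\tilde L^\dagger\tilde L=0$ becomes
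$$
K^\dagger P+PK+L^\dagger PL+2\operatorname{Re}(c)P=0 .
$$
Taking the trace against $\rho$ gives $\operatorname{Re}c=0$. By ergodicity $P$ is then scalar, so $T$ is a multiple of a unitary. ∎

*Proof of Theorem 1:* Unitarily equivalent sources have the same $\operatorname{Tr}F$. Conversely, suppose that the steady states agree, and take $N$ from Lemma 2.

*Step 1: Passing to reduced systems.* Use the coordinates of Lemma 5 for each source, and apply Lemma 4.ii to obtain $N_\infty=\bigoplus_qN_q$.

A reduced system has no nonzero invariant subspace in $\ker r_j^\dagger$, because $r_j^\dagger\nabla_je=\bar\epsilon-bu\ne0$. By the trace relation, $N_q=0$ unless the label $q$ occurs for both sources. For a shared label, number the blocks so that it has index $j$ in both. Then $l_j=\tilde l_j$, and $N_q$ consists of pairs $(\psi,\tilde\psi)$ with $r_j^\dagger\psi=\tilde r_j^\dagger\tilde\psi$. For the same reason, $N_q$ projects injectively to each component.

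If some $N_q$ has dimension two, it is the graph of a matrix $T$ as in Lemma 7, and the theorem follows. Assume from now on that every $N_q$ has dimension at most one.

*Step 2: Both couplings are diagonalizable.* Since $N\ne0$, each source has a reduced system with an invariant line. Let $\psi=y_0+y_1u+\dots+y_mu^m$ be its Plücker vector, so that $y_0,y_m\ne0$. Absorbing $z_j$ into $\alpha$, and writing $\beta=lu$, the equations (9) become
$$
K_jy_0=\alpha y_0,\qquad Ly_m=ly_m,\qquad (m\lambda+\alpha-K_j)y_m=(L-l)y_{m-1}.\tag{17}
$$
If $L$ were not diagonalizable, then $y_m$ would be a multiple of $r_j$, and $e^\dagger(L-l)=0$. The last equation would give $\epsilon=0$, contradicting (12). Hence both $L$ and $\tilde L$ have two distinct eigenvalues.

*Step 3: Both labels are shared.* Let $N'$ be the projection of $N$ to the first source. Since $N_\infty$ projects injectively, a dimension count shows that $N'_\infty$ is the projection of $N_\infty$. Thus $\dim N'\le2$.

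The space $N'$ is invariant, carries $F$, and equals $N'^*$. By Lemma 6, $S(N')$ is symmetric, contains a diagonal pair, and has exactly two elements. So
$$
S(N')=\{(1,1),(2,2)\}.
$$
The same holds for the second source. Consequently both labels are shared, and $l_j=\tilde l_j$ for $j=1,2$. By Lemma 6.ii, the $j$th invariant lines have leading coefficients proportional to $r_j$ and $\tilde r_j$. Denote the degrees of their Plücker vectors by $m_j$ and $\tilde m_j$.

*Step 4: The degrees agree.* The $j$th summand of $N_\infty$ is spanned by $(\psi,g\tilde\psi)$, where $\psi,\tilde\psi$ are these Plücker vectors and $g\neq0$ is rational. Both lines have $\beta=l_ju$. Invariance therefore forces $ug'/g$ to be constant, so $g$ is a Laurent monomial.

The trace relation gives $r_j^\dagger\psi=g\,\tilde r_j^\dagger\tilde\psi$. The polynomial $r_j^\dagger\psi$ has degree $m_j$. Its constant term is nonzero, because $y_0$ is an eigenvector of $K_j$ and, by (12), $e$ is not. The corresponding statements hold for $\tilde r_j^\dagger\tilde\psi$. Hence $g$ is constant and $m_j=\tilde m_j$.

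*Step 5: The degrees determine the source.* Work in the basis $r_1,r_2$. Put $p=K_{12}K_{21}$, which is nonzero by ergodicity, and set
$$
\delta_1=K_{11}-K_{22}+\bar l_1(l_1-l_2),\qquad \delta_2=K_{22}-K_{11}+\bar l_2(l_2-l_1).
$$
By (17), $\alpha=(K_j)_{jj}-m_j\lambda$ is an eigenvalue of $K_j$. This says
$$
m_j\lambda(m_j\lambda-\delta_j)=p,\qquad j=1,2 .
$$
In particular $m_j\ge1$. Since $\delta_1+\delta_2=|l_1-l_2|^2$,
$$
(m_1+m_2)\lambda-\frac p\lambda\Big(\frac1{m_1}+\frac1{m_2}\Big)=|l_1-l_2|^2 .
$$
So $l_1,l_2,m_1,m_2$ determine $p$, and then $K_{11}-K_{22}$.

In their eigenbases the two sources thus have the same $L$, and their matrices $K$ agree up to a diagonal similarity and an added scalar. The last paragraph of the proof of Lemma 7 gives unitary equivalence. ∎

*Proof of Theorem 2:* Output equivalent sources give the same steady state, by the proof of Lemma 1.i. Conversely, take $N$ from Lemma 2. Put $E=M_d\oplus M_{\tilde d}$ and $A=\mathcal L\oplus\tilde{\mathcal L}$, and let $\mathcal C,\mathcal C_1,\mathcal C_2$ act on both summands. Apply Lemma 3.

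On a monomial of degree $k$, the operator $D$ acts by a scalar with real part $k\kappa/2$. The eigenvalues of a matrix on an exterior power are sums over subsets of its eigenvalues. All eigenvalues of $A$ have nonpositive real part. Hence (9) and (10) give
$$
\operatorname{Re}\alpha+\frac{n\kappa}2\ge\operatorname{Re}\operatorname{Tr}A,\qquad
\operatorname{Re}\alpha+\frac{m\kappa}2\le\sum_\mu\max(0,\operatorname{Re}\mu),
$$
where $\mu$ runs over the eigenvalues of $A^\circ=\mathcal L^\circ\oplus\tilde{\mathcal L}^\circ$. Since $\operatorname{Tr}A=\sum\mu$, subtraction yields
$$
(m-n)\kappa/2\le\gamma(\mathbf G)+\gamma(\tilde{\mathbf G}).
$$
By (14), $m=n$, so $w$ is homogeneous.

Now (9) gives $\mathcal Cw=\beta w$, which means $\mathcal CN\subset N$. Distinct joint eigenvalues of $(\mathcal C_1,\mathcal C_2)$ give distinct eigenvalues of $\mathcal C$. So $\mathcal C_1$ and $\mathcal C_2$ are polynomials in $\mathcal C$ over $\mathbb K$, and both preserve $N$. The operator $D-A$ also preserves $N$. Therefore the space $N\cap E$ of constant vectors in $N$ is invariant under $A$, $\mathcal C_1$ and $\mathcal C_2$.

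The lowest-order term of $w\wedge(F,\tilde F)=0$ is $w\wedge(\rho,\tilde\rho)=0$. Thus $(\rho,\tilde\rho)\in N\cap E$. By Lemma 2.iii,
$$
\operatorname{Tr}\mathcal W(\rho)=\operatorname{Tr}\tilde{\mathcal W}(\tilde\rho)
$$
for every word $\mathcal W$ in $\mathcal L,\mathcal C_1,\mathcal C_2$. The Dyson series of (3) then shows that the functionals (2) agree.

Finally, let $L$ be normal. Then each $\Pi_{ij}$ contracts the trace norm. If $X=\Pi_{ij}X\neq0$ and $\mathcal L^\circ X=\mu X$, then $\Pi_{ij}e^{t\mathcal L}X=(1+t\mu)X+O(t^2)$, so $\operatorname{Re}\mu\le0$. Hence $\gamma(\mathbf G)=-\operatorname{Tr}\mathcal L$, which equals (15) by (1). ∎

*Proof of Corollary 1:* Fix $\omega$. By Theorem 2, some coefficient $\operatorname{Tr}F_{mn}-\operatorname{Tr}\tilde F_{mn}$ is nonzero at a large value of $\kappa$. By (5) it is a rational function of $\kappa$, so it has finitely many zeros. ∎

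*Proof of Theorem 3:*

*Step 1: Irreducibility.* Suppose that a reduced system of $\mathbf G$ has an invariant subspace of dimension $k$, with $0<k<d$. Apply Lemma 3, absorbing the scalar $z_j$ into $\alpha$. Coprimality gives $n=0$. So $\alpha$ is a sum of $k$ eigenvalues of $K_j$, and $\alpha+m\lambda$ is a sum of $k$ of its diagonal entries. This contradicts condition iii.

Let $N'\subset\mathbb K\otimes M_d$ be nonzero and invariant. By Lemma 6.ii, $S(N')$ is a union of full columns. The same is true of its transpose $S(N'^*)$. Hence $N'=\mathbb K\otimes M_d$.

*Step 2: The second source has the same eigenvalues.* Take $N$ from Lemma 2. By Step 1, it projects onto the first summand. Its intersection with that summand is invariant and traceless, hence zero. Thus $d^2\le\dim N\le\tilde d^2\le d^2$, and $N$ is the graph of an invertible rational map $\mathcal T$ with $\tilde\nabla\mathcal T=\mathcal T\nabla$.

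Fix $j$ and let $q=l_ju+\bar l_jv$, a simple eigenvalue of $\mathcal C$. There are formal series $X=r_jr_j^\dagger+X_{-1}+\cdots$ and $\theta=\theta_0+\theta_{-1}+\cdots$, with rational homogeneous terms of the indicated degrees, such that
$$
\nabla X=-(q+\theta)X .
$$
Indeed, the equation of degree $-k$ prescribes $(\mathcal C-q)X_{-k-1}-\theta_{-k}r_jr_j^\dagger$ in terms of earlier coefficients. It is solvable because $q$ is simple.

The nonzero series $\mathcal TX$ solves the corresponding equation for $\tilde\nabla$. Its leading term is therefore an eigenvector of $\tilde{\mathcal C}$ with eigenvalue $q$. So every $l_j$ is an eigenvalue of $\tilde L$, and Lemma 5 applies to both sources with the same labels.

*Step 3: Equivalence.* Each summand of $N_\infty$ meets the reduced system of $\mathbf G$ in an invariant subspace of $\ker r_j^\dagger$, which is zero by Step 1. The dimensions of the $d$ summands add up to $d^2$. Each summand is thus the graph of a map from the second reduced system to the first.

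This map intertwines the two systems and preserves their outputs. Its image is nonzero and invariant, so it is invertible. Lemma 7 applies to its inverse for the index $j$ in condition ii.

*Step 4: The conditions hold almost everywhere.* Almost every $L$ has distinct eigenvalues and pairwise non-orthogonal eigenvectors. For such $L$, each pair $(r_j^\dagger,L)$ is observable. Fix such an $L$. A nonzero complex polynomial in the entries of $K$ is nonzero at $K=-\mathrm i\mathcal H-\frac12L^\dagger L$ for almost every Hermitian $\mathcal H$.

The observability determinant of $(r_j^\dagger,K_j)$ is such a polynomial. Condition iii requires that countably many further polynomials be nonzero, namely
$$
\det\Big(K_j^{[k]}-\sum_{i\in J}(K_j)_{ii}+m\lambda\Big),\qquad |J|=k,\quad m\in\mathbb Z,
$$
where $K_j^{[k]}$ is the action of $K_j$ on the $k$th exterior power. None of these vanishes identically. For $m\ne0$, take $K_j=0$. For $m=0$, take $K_j$ with zero diagonal and all other entries equal to one; its sums of $k$ eigenvalues are $-k$ and $d-k$.

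Condition iii also excludes a nonzero proper common invariant subspace of $K$ and $L$, by the first paragraph of Step 1. The support of a stationary state is invariant under both. So every stationary state is positive definite, which also forces uniqueness. ∎
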